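\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\stay}{\operatorname{stay}}
\newcommand{\swap}{\operatorname{swap}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\title{A Polynomial-Time 2-Approximation for\\ Proportionally Fair Makespan with Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization on unrelated machines when the schedule, together with payments, must be proportionally fair. Feldman, Garg, Narayan and Ponitka proved that such a schedule exists within a factor $3/2$ of the optimal makespan, and that this factor is tight. Their construction starts from an optimal schedule, and its polynomial-time version has ratio $3$. We give a deterministic polynomial-time proportional mechanism with ratio $2$. This matches the algorithm of Lenstra, Shmoys and Tardos, which has no fairness guarantee and whose ratio is the best constant known. We also sharpen the existence theorem. If an optimal schedule spends at most $s$ time on any single job, then some proportional outcome has makespan at most $\opt+s/2$. This bound never exceeds $(3/2)\cdot\opt$, and its ratio to $\opt$ tends to $1$ as $s/\opt$ tends to $0$.
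\end{abstract}

\section{Introduction}

In scheduling on unrelated machines, $n$ indivisible jobs are distributed among $m$ machines, and machine $i$ needs time $c_{i,j}$ to run job $j$. The load of a machine is the total time of its jobs, and the \emph{makespan} is the largest load. Lenstra, Shmoys and Tardos~\cite{LST} showed how to approximate the minimum makespan, denoted $\opt$, within a factor $2$ in polynomial time. No smaller constant is known when $m$ is part of the input.

When the machines are agents who bear these costs, the schedule should also be fair. Since jobs are indivisible, exact fairness requires payments. An outcome is \emph{envy-free} if each machine likes its own jobs and payment at least as much as those of any other machine. It is \emph{proportional} if each machine likes them at least as much as the average over all machines. Envy-freeness can force a makespan of $\Omega(\log m/\log\log m)\cdot\opt$~\cite{CFFKO}. For proportionality, Feldman, Garg, Narayan and Ponitka~\cite{FGNP} proved that $(3/2)\cdot\opt$ always suffices, and that no smaller factor does.

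Their Anti-Diagonal Mechanism turns a given schedule into a proportional outcome while multiplying the makespan by at most $3/2$. To attain $(3/2)\cdot\opt$ it needs an optimal schedule, which is NP-hard to find. In polynomial time, the loss from fairness is multiplied by the loss from approximation, and the resulting ratio is $3$. To our knowledge this has remained the best polynomial-time guarantee. We ask whether the two losses have to accumulate:

\begin{center}
Can a polynomial-time mechanism be proportional and still approximate the makespan within a factor $2$?
\end{center}

\subsection{Our Results}

We answer the question affirmatively. Throughout, costs are non-negative and additive, and payments are allowed. In statements about running time, costs are rational and both $m$ and $n$ are part of the input. Table~\ref{tab:bounds} compares our bounds with the earlier ones.

\begin{table}[t]
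\centering
\begin{tabular}{|c|c|c|c|}
\hline
& \textbf{No fairness} & \textbf{Proportional, previous} & \textbf{Proportional, this paper}\\ \hline
Polynomial time & $2\cdot\opt$ \cite{LST} & $3\cdot\opt$ \cite{FGNP} & $2\cdot\opt$ (Theorem~\ref{thm:main})\\ \hline
Existence & $\opt$ & $(3/2)\cdot\opt$ \cite{FGNP} & $\opt+s/2$ (Theorem~\ref{thm:additive})\\ \hline
\end{tabular}
\caption{Upper bounds on the makespan. Here $s\le\opt$ is the largest cost that an optimal schedule incurs for a single job.}
\label{tab:bounds}
\end{table}

\begin{restatable}{theorem}{thmmain}\label{thm:main}
A deterministic polynomial-time mechanism for scheduling on unrelated machines is proportional and has makespan at most $2\cdot\opt$ on every instance.
\end{restatable}

Proportionality holds exactly, and there is no $\epsilon$ in the ratio. Replacing $2$ by a smaller constant would improve on~\cite{LST} for the problem without fairness.

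The factor $3/2$ in the existence theorem of~\cite{FGNP} cannot be lowered in the worst case. Our second result shows that the underlying loss is only half of one job.

\begin{restatable}{theorem}{thmadditive}\label{thm:additive}
Let $B$ be an allocation of makespan $M$ in which every job costs at most $s$ on the machine that receives it. From $B$ one can compute, in polynomial time, a proportional outcome of makespan at most $M+s/2$.
\end{restatable}

One may always take $s\le M$. Applying Theorem~\ref{thm:additive} to an optimal $B$ therefore recovers the main theorem of~\cite{FGNP}, and gives a strictly better bound whenever $s<\opt$.

\subsection{Our Techniques}

We use two ideas from~\cite{FGNP}. First, an allocation admits proportional payments exactly when its total cost is at most that of a uniformly random allocation. Second, the machines can be paired along an anti-diagonal so that exchanging the bundles within every pair meets this bound. It then suffices to serve each pair at no more than the cost of its exchange. For Theorem~\ref{thm:additive} we do this by moving jobs one at a time, whereas~\cite{FGNP} moves whole bundles.

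Combining Theorem~\ref{thm:additive} with~\cite{LST} gives a ratio of $5/2$. To reach $2$, we pair the machines \emph{before} rounding, starting from a minimum-cost fractional schedule. A fractional exchange within a pair can keep both fractional loads at most $\opt$. However, it may put a fraction of a job on a machine where that job costs more than $\opt$, and then the rounding of Shmoys and Tardos~\cite{ST} no longer guarantees a factor $2$.

We arrange the exchange so that every overload after rounding can be repaired by letting the two machines trade their largest jobs. A repair may increase the total cost. We cover this increase by adding linear surcharges to the matching problem that performs the rounding. Duality for the initial linear program shows that the fractional exchange saves enough to pay for all of the surcharges.

\subsection{Related Works}

\paragraph{The Job Scheduling Problem.}
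Besides the factor $2$, the paper~\cite{LST} proves NP-hardness for every factor below $3/2$. Shchepin and Vakhania~\cite{SV} refined the upper bound to $2-1/m$. A recent preprint~\cite{Barriers} reports a conditional barrier to every constant below $2$, on which our results do not depend. For fixed $m$ there is an approximation scheme~\cite{HS}, so in that case~\cite{FGNP} already yields $3/2+\epsilon$.

Shmoys and Tardos~\cite{ST} obtain makespan $2T$ and total cost at most $C$ whenever some schedule has makespan $T$ and cost $C$. This does not imply Theorem~\ref{thm:main}, because the cost bound required for proportionality may be unattainable until $T$ is close to $(3/2)\cdot\opt$.

\paragraph{Fair Division With Payments.}
Envy-free scheduling was introduced by Hartline, Ieong, Mu'alem, Schapira and Zohar~\cite{HIMSZ}. Cohen, Feldman, Fiat, Kaplan and Olonetsky~\cite{CFFKO} proved the lower bound mentioned above and gave a polynomial-time $O(\log m)$-approximation. They also showed that envy-freeness is compatible with the optimal makespan when jobs are divisible. The work closest to ours is~\cite{FGNP}, whose model we adopt. As in that work, the costs are known and truthfulness is not required.

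\section{Preliminaries}

\subsection{Job Scheduling}

An instance is a matrix $c\in\mathbb{R}_{\ge0}^{m\times n}$, with machines $[m]=\{1,\dots,m\}$ and jobs $[n]$. For $S\subseteq[n]$, let $c_i(S)=\sum_{j\in S}c_{i,j}$. An \emph{allocation} is a partition $A=(A_1,\dots,A_m)$ of the jobs, with empty parts allowed. Its \emph{makespan} is $\max_i c_i(A_i)$ and its \emph{total cost} is $\sum_i c_i(A_i)$.

We describe fractional schedules by pieces. A \emph{piece} consists of a job and a positive \emph{mass}. It may be split into pieces of the same job with the same total mass. For a collection $Z$ of pieces, $|Z|$ denotes its total mass, and $c_i(Z)$ denotes the sum over its pieces of the mass times the cost of the job on machine $i$. We write $Z+Z'$ for the disjoint union of two collections. Different pieces of the same job are kept distinct.

\begin{definition}[Fractional allocation]
A \emph{fractional allocation} $(X_1,\dots,X_m)$ gives each machine a finite collection of pieces, so that the pieces of every job have total mass $1$.
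\end{definition}

An allocation is the special case in which all masses equal $1$.

\subsection{Fairness Notions}

An \emph{outcome} $(A,p)$ consists of an allocation and a vector $p\in\mathbb{R}^m$ of payments to the machines. A \emph{mechanism} maps instances to outcomes.

\begin{definition}[Proportionality]
An outcome $(A,p)$ is \emph{proportional} if every machine $i$ satisfies
\[
c_i(A_i)-p_i\le\frac1m\sum_{k\in[m]}\bigl(c_i(A_k)-p_k\bigr).
\]
A mechanism is proportional if all of its outcomes are.
\end{definition}

\section{From Fair Allocations to Pairs of Machines}

This section records the two tools taken from~\cite{FGNP}. Let
\[
\mu(c)=\frac1m\sum_{i\in[m]}c_i([n]).
\]
An allocation is \emph{mean-efficient} if its total cost is at most $\mu(c)$. We need one direction of their characterization.

\begin{lemma}[\cite{FGNP}]\label{lem:payments}
If $A$ is mean-efficient and $p_i=c_i(A_i)-c_i([n])/m$ for all $i$, then $(A,p)$ is proportional.
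\end{lemma}
\begin{proof}
Mean efficiency says that $\sum_k p_k\le0$. Hence $c_i(A_i)-p_i=c_i([n])/m\le\bigl(c_i([n])-\sum_kp_k\bigr)/m$.
\end{proof}

A \emph{group} is a set of one or two machines. Given a fractional allocation, define for a pair
\[
\stay(\{i,k\})=c_i(X_i)+c_k(X_k),\qquad \swap(\{i,k\})=c_i(X_k)+c_k(X_i),
\]
and for a single machine $\stay(\{i\})=\swap(\{i\})=c_i(X_i)$. The anti-diagonal argument of~\cite{FGNP} applies to fractional allocations without change.

\begin{lemma}\label{lem:pairing}
For every fractional allocation, one can find in polynomial time a partition $\mathcal G$ of the machines into groups such that $\sum_{G\in\mathcal G}\swap(G)\le\mu(c)$.
\end{lemma}
\begin{proof}
For $d\in[m]$, let $\sigma_d(i)=d-i$, with indices taken modulo $m$. Each $\sigma_d$ is an involution, so its orbits partition the machines into groups. The swap costs of these groups sum to $\sum_i c_i(X_{\sigma_d(i)})$. For fixed $i$, the index $\sigma_d(i)$ runs over all machines as $d$ varies. The average of the sum over $d$ is therefore $\mu(c)$, and we take the best $d$.
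\end{proof}

\section{Proportional Mechanisms}

\subsection{An Additive Guarantee}

We begin with the simpler of the two results.

\thmadditive*
\begin{proof}
Apply Lemma~\ref{lem:pairing} to $B$. By Lemma~\ref{lem:payments}, it suffices to redistribute the jobs of each group $G$ within that group, with loads at most $M+s/2$ and total cost at most $\swap(G)$. If $\stay(G)\le\swap(G)$, we change nothing. Otherwise $G=\{i,k\}$ is a pair and $\swap(G)<\stay(G)\le2M$.

Put each job of $B_i\cup B_k$ on the machine of $G$ where it is cheaper, breaking ties arbitrarily. The total cost is at most $\swap(G)$, so we are done if both loads are at most $M+s/2$.

Suppose instead that the load of machine $i$, say, exceeds $M+s/2$. Move jobs of $B_i$ from $i$ to $k$, one at a time, until the load of $i$ is at most $M+s/2$. This eventually happens, since the jobs of $B_k$ that were put on $i$ cost at most $c_k(B_k)\le M$ there. The last job moved costs at most $s$ on $i$, so the final load of $i$ exceeds $M-s/2$.

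Every job is now either on its cheaper machine or on the machine that would receive it if $B_i$ and $B_k$ were exchanged. The total cost is thus still at most $\swap(G)<2M$. It follows that the load of $k$ is less than $2M-(M-s/2)=M+s/2$.
\end{proof}

\begin{remark}
The coefficient $1/2$ cannot be replaced by a smaller constant on all instances. Since $s\le\opt$ for an optimal $B$, doing so would contradict the lower bound of $3/2$ in \cite[Theorem~2]{FGNP}.
\end{remark}

\subsection{The Fractional Schedule}

We now turn to Theorem~\ref{thm:main}. For $T\ge0$, let $\lp(T)$ be the relaxation of~\cite{LST} with the total cost as its objective. It has a variable $x_{i,j}\ge0$ only when $c_{i,j}\le T$:
\[
\text{minimize }\sum_{i,j}c_{i,j}x_{i,j}
\quad\text{subject to}\quad
\sum_ix_{i,j}=1\ \ (j\in[n]),\qquad \sum_jc_{i,j}x_{i,j}\le T\ \ (i\in[m]).
\]
We will prove the following rounding theorem.

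\begin{restatable}{theorem}{thmrounding}\label{thm:rounding}
Given a rational $T>0$ for which $\lp(T)$ is feasible, one can compute in polynomial time an allocation of makespan at most $2T$ whose total cost is at most both $\mu(c)$ and the optimal value of $\lp(T)$.
\end{restatable}

The optimal value of $\lp(T)$ may exceed $\mu(c)$. For the matrix with rows $(1,5/4)$ and $(1/2,1)$, the only solution of $\lp(1)$ has cost $2$, while $\mu(c)=15/8$. The rounding must therefore sometimes improve on the fractional optimum.

Until the end of the proof of Theorem~\ref{thm:rounding}, scale the costs so that $T=1$. Fix an optimal solution $x$, and let $X_i$ contain a piece of job $j$ of mass $x_{i,j}$ whenever $x_{i,j}>0$.

\begin{lemma}\label{lem:dual}
One can compute in polynomial time weights $w_1,\dots,w_m\ge1$ such that:
\begin{enumerate}
\item[(a)] if $x_{i,j}>0$ and $c_{k,j}\le1$, then $w_ic_{i,j}\le w_kc_{k,j}$;
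\item[(b)] if $w_i>1$, then $c_i(X_i)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The dual program maximizes $\sum_j\pi_j-\sum_iy_i$ subject to $y\ge0$ and $\pi_j\le(1+y_i)c_{i,j}$ whenever $c_{i,j}\le1$. Take an optimal dual solution and put $w_i=1+y_i$. Both claims follow from dual feasibility and complementary slackness.
\end{proof}

\subsection{Rounding Plans}

The rounding will be a matching between jobs and slots. A \emph{slot} is a collection of pieces of total mass at most $1$. A \emph{selection} from a family of slots consists of at most one piece from each slot, with no job repeated. Selecting a piece means having to run its entire job, whatever its mass.

\begin{definition}[Rounding plan]
A \emph{plan} for a group $G$ has three parts:
\begin{itemize}
\item a partition into slots of the pieces in the collections $X_i$, $i\in G$, after splitting pieces if needed;
\item a real \emph{charge} for each resulting piece;
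\item a polynomial-time rule that places the jobs of any selection on the machines of $G$, with every load at most $2$ and with total cost at most the sum of the selected charges.
\end{itemize}
The \emph{value} of the plan is the sum over all its pieces of mass times charge.
\end{definition}

Our slots come from the construction of Shmoys and Tardos~\cite{ST}. To \emph{slot} a collection $Z$ for machine $i$, sort its pieces by non-increasing $c_{i,j}$. Cut the sorted list into consecutive slots of mass exactly $1$, except that the last slot may have smaller mass. In a selection, the piece from the first slot is the \emph{head}, and the other pieces form the \emph{tail}.

\begin{lemma}[\cite{ST}]\label{lem:slots}
Slot $Z$ for machine $i$. Let $q_\ell$ be the largest $c_{i,j}$ in slot $\ell$, with $q_\ell=0$ beyond the last slot, and let $\lambda=\sum_{\ell\ge2}q_\ell$. Then every job in slot $\ell$ satisfies $q_{\ell+1}\le c_{i,j}\le q_\ell$. Moreover, the jobs of any tail cost at most $\lambda$ in total on machine $i$, and $\lambda\le c_i(Z)$.
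\end{lemma}
\begin{proof}
Only the last inequality needs an argument. If slot $\ell+1$ exists, then slot $\ell$ has mass $1$, and so it contributes at least $q_{\ell+1}$ to $c_i(Z)$. Sum over $\ell$.
\end{proof}

\begin{lemma}\label{lem:stay}
Every group $G$ has a plan of value $\stay(G)$, computable in polynomial time.
\end{lemma}
\begin{proof}
For each $i\in G$, slot $X_i$ for machine $i$, and give a piece of job $j$ the charge $c_{i,j}$. Run all jobs selected from these slots on $i$. The head costs at most $1$ by the definition of $\lp(1)$, and the tail costs at most $c_i(X_i)\le1$.
\end{proof}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:swap}
Every group $G$ with $\swap(G)<\stay(G)$ has a plan of value at most $\swap(G)$, computable in polynomial time.
\end{lemma}
\begin{proof}
The group is a pair. Write $G=\{i,k\}$ with $w_i\ge w_k$, and abbreviate
\[
a_j=c_{i,j},\qquad b_j=c_{k,j},\qquad X=X_i,\qquad Y=X_k,\qquad r=w_i/w_k\ge1.
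\]
For a collection $Z$, write $a(Z)=c_i(Z)$ and $b(Z)=c_k(Z)$. Thus $\stay(G)=a(X)+b(Y)\le2$ and $\swap(G)=a(Y)+b(X)$. For a single piece $u$, we write $a_u$ and $b_u$ for the two costs of its entire job.

Call a piece $u$ of $X$ \emph{long} if $b_u>1$, and \emph{short} otherwise. Let $L$ and $S$ be the collections of long and short pieces, so that $X=L+S$. We have
\begin{align}
&ra_u\le b_u\le1 &&\text{for } u\in S,\label{eq:S}\\
&a_u\le1\ \text{ and }\ a_u\le b_u &&\text{for } u\in X,\label{eq:X}\\
&b_u\le1\ \text{ and }\ b_u\le ra_u &&\text{for } u\in Y.\label{eq:Y}
\end{align}
Here \eqref{eq:S} is Lemma~\ref{lem:dual}(a). It implies \eqref{eq:X} for short pieces, and long pieces satisfy $a_u\le1<b_u$. The second inequality in \eqref{eq:Y} is Lemma~\ref{lem:dual}(a) when $a_u\le1$, and follows from $b_u\le1$ when $a_u>1$.

If $r=1$, then \eqref{eq:X} and \eqref{eq:Y} give $\swap(G)\ge\stay(G)$, contrary to assumption. Hence $r>1$, and $a(X)=1$ by Lemma~\ref{lem:dual}(b). Define
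\[
h=1-a(Y),\qquad z=a(S).
\]
The quantity $h$ is the room that would remain on machine $i$ after exchanging $X$ and $Y$. From $a(Y)+b(X)<2$ we get $b(X)<1+h$. Together with \eqref{eq:S} and \eqref{eq:X}, this yields
\begin{equation}\label{eq:room}
0\le(r-1)z\le b(S)-a(S)\le b(X)-a(X)<h.
\end{equation}

In both cases below we split $X+Y$ into collections $Z_i$ and $Z_k$, where $Z_i$ contains all of $Y$. We slot $Z_i$ for machine $i$ and $Z_k$ for machine $k$. Given a selection, the tail from $Z_i$ always runs on $i$, and the tail from $Z_k$ always runs on $k$. Let $e$ be the head from $Z_i$ and $f$ the head from $Z_k$. A missing head is treated as a job whose costs and charge are zero. The \emph{straight} placement runs $e$ on $i$ and $f$ on $k$. The \emph{crossed} placement runs $e$ on $k$ and $f$ on $i$.

\medskip
\noindent\textbf{Case 1: $z\le h$.}
If $|L|\le1$, let $Z_k=L$. Otherwise let $Z_k$ be the unit of mass in $L$ with the largest values of $b$. In either situation $Z_k$ fits in one slot, so it contributes no tail. Let $Z_i$ consist of all remaining pieces of $X+Y$. Charge $a_u$ to each piece $u$ that comes from $Y$, and $b_u$ to each piece $u$ that comes from $X$. The value is exactly $\swap(G)$.

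We claim that
\begin{equation}\label{eq:case1}
a(Z_i)\le1,\qquad\text{and}\qquad b_u\le2\ \text{ for all } u\in Z_i.
\end{equation}
If $|L|\le1$, then $Z_i=Y+S$. In this situation $a(Z_i)=1-h+z\le1$, and all pieces of $Z_i$ have $b_u\le1$. If $|L|>1$, then $Z_k$ has mass $1$ and $b(Z_k)>1$. By \eqref{eq:X},
\[
a(Z_i)\le a(Y)+b(X)-b(Z_k)<1.
\]
Also, a long piece $u$ left in $Z_i$ satisfies $b_u\le b(Z_k)\le b(X)<2$, by the choice of $Z_k$. This proves \eqref{eq:case1}.

Consider a selection. The tail from $Z_i$ has load at most $1$ by Lemma~\ref{lem:slots}. By \eqref{eq:X}, the job of each piece of $Z_i$ costs at most its charge on machine $i$. If $a_e\le1$ and $b_f\le2$, the straight placement therefore meets both requirements.

Otherwise use the crossed placement. Its loads are at most $1+a_f\le2$ and $b_e\le2$. The job of $f$ costs $a_f\le b_f$, which is within its charge. If $a_e>1$, then $e$ comes from $Y$ and $b_e\le1<a_e$, so the job of $e$ is within its charge as well. If instead $b_f>2$, then the charge of $f$ exceeds its cost by $b_f-a_f>1$. The cost of $e$ exceeds its charge by at most $1$ if $e$ comes from $Y$, and equals its charge if $e$ comes from $X$. The charges again cover the total cost.

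\medskip
\noindent\textbf{Case 2: $z>h$.}
Split off the fraction $h/z$ of every short piece, and call the resulting collection $W$. Then $a(W)=h$. Let $Z_i=Y+W$, and let $Z_k$ be the remainder of $X$. We have
\begin{equation}\label{eq:case2}
a(Z_i)=1,\qquad b(Z_k)=b(X)-b(W)\le b(X)-h<1.
\end{equation}

\emph{The charges.} Give each piece the \emph{base charge}
\[
\beta_u=
\begin{cases}
a_u & \text{if } u\in Y,\\
b_u-(r-1)a_u & \text{if } u\in W,\\
b_u & \text{if } u\in Z_k.
\end{cases}
\]
The base charges contribute $\swap(G)-(r-1)h$ to the value. Put $\delta=1-1/r\in(0,1)$. Then
\begin{equation}\label{eq:base}
a_u\le\beta_u,\qquad b_u\le\beta_u+\delta,\qquad b_u\le1\qquad\text{for all } u\in Z_i.
\end{equation}
Indeed, for $u\in Y$, \eqref{eq:Y} gives $b_u-a_u\le\delta b_u\le\delta$. For $u\in W$, \eqref{eq:S} gives $\beta_u\ge a_u$ and $(r-1)a_u\le\delta b_u\le\delta$.

Let $q_\ell$ and $\lambda$ be the quantities of Lemma~\ref{lem:slots} for the slots of $Z_k$. By \eqref{eq:case2}, $\lambda<1$. If $\lambda\le1-\delta$, the base charges are the final charges. If $\lambda>1-\delta$, we add to each piece $u$ in slot $\ell$ of $Z_k$ the \emph{surcharge}
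\begin{equation}\label{eq:surcharge}
\delta\cdot\bigl(\min\{b_u,\lambda\}-q_{\ell+1}\bigr).
\end{equation}
It is non-negative, because $b_u\ge q_{\ell+1}$ and $\lambda\ge q_{\ell+1}$.

\emph{The value.} We must show that the surcharges, when present, contribute at most $(r-1)h$. Let $\nu=|L|$. Since $a_u\le1$ on $X$,
\[
\nu\ge a(L)=1-z.
\]
All long pieces lie in $Z_k$, and $b(L)\ge\nu$. By \eqref{eq:case2}, the short pieces of $Z_k$ contribute at most $1-\nu$ to $b(Z_k)$. Hence the sum of $\min\{b_u,\lambda\}$ over $Z_k$, weighted by mass, is at most $\nu\lambda+1-\nu$. The corresponding sum of the terms $q_{\ell+1}$ is exactly $\lambda$, because every slot $\ell$ with $q_{\ell+1}>0$ has mass $1$. The surcharges thus contribute at most
\[
\delta(\nu\lambda+1-\nu-\lambda)=\delta(1-\nu)(1-\lambda)\le\delta^2z\le(r-1)^2z\le(r-1)h.
\]
The first inequality uses $1-\nu\le z$ and $0<1-\lambda<\delta$. The second uses $\delta\le r-1$, and the third is \eqref{eq:room}. The value is therefore at most $\swap(G)$.

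\emph{The placement.} Consider a selection, and let $\tau$ be the cost on machine $k$ of the tail from $Z_k$. By Lemma~\ref{lem:slots} and \eqref{eq:case2}, we have $\tau\le\lambda<1$, and the other tail costs at most $1$ on machine $i$. Every tail job costs at most its base charge. If $a_e\le1$ and $b_f+\tau\le2$, use the straight placement. Both loads are at most $2$, and both heads cost at most their base charges.

Otherwise use the crossed placement. Both loads are at most $2$, since $a_f\le1$ by \eqref{eq:X} and $b_e\le1$ by \eqref{eq:base}. If $a_e>1$, then $e\in Y$ and $b_e<a_e=\beta_e$. Since also $a_f\le\beta_f$, the base charges cover the cost.

It remains to treat $b_f>2-\tau$. Here the total cost exceeds the sum of the selected base charges by at most
\begin{equation}\label{eq:loss}
(b_e-\beta_e)+(a_f-b_f)\le\delta+1-(2-\tau)=\delta-(1-\tau).
\end{equation}
If $\lambda\le1-\delta$, this is non-positive, because $\tau\le\lambda$. If $\lambda>1-\delta$, we use the surcharges. Since $b_f>1>\lambda$, the head $f$ has surcharge $\delta(\lambda-q_2)$. A selected piece $u$ in slot $\ell\ge2$ of $Z_k$ has $b_u\le q_\ell\le\lambda$, so its surcharge is $\delta(b_u-q_{\ell+1})$. Each of $q_2,q_3,\dots$ is subtracted at most once. The selected surcharges therefore sum to at least
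\[
\delta\Bigl(\lambda+\tau-\sum_{\ell\ge2}q_\ell\Bigr)=\delta\tau=\delta-\delta(1-\tau)\ge\delta-(1-\tau).
\]
This covers the excess in \eqref{eq:loss}.

In both cases the plan is built by sorting, splitting pieces and rational arithmetic, in polynomial time.
\end{proof}

\subsection{The Polynomial-Time Mechanism}

Algorithm~\ref{alg:main} combines the plans of all groups in a single matching.

\begin{algorithm}[t]
\caption{Paired Rounding Mechanism}\label{alg:main}
\KwIn{A cost matrix $c$ and a number $T>0$ for which $\lp(T)$ is feasible.}
\KwOut{A proportional outcome $(A,p)$ of makespan at most $2T$.}
scale to $T=1$, and compute an optimal solution $(X_1,\dots,X_m)$ of $\lp(1)$ and the weights of Lemma~\ref{lem:dual}\;
partition the machines into groups by Lemma~\ref{lem:pairing}\;
\ForEach{group $G$}{
\eIf{$\stay(G)\le\swap(G)$}{build the plan of Lemma~\ref{lem:stay}\;}{build the plan of Lemma~\ref{lem:swap}\;}
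}
find a matching of all jobs to slots with minimum total charge\;\label{line:match}
obtain $A$ by applying the placement rule of each group to its selected jobs\;
set $p_i\gets c_i(A_i)-c_i([n])/m$ for all $i$, using the original costs\;
\Return{$(A,p)$}\;
\end{algorithm}

\thmrounding*
\begin{proof}
Consider Algorithm~\ref{alg:main}. By Lemmas~\ref{lem:stay} and~\ref{lem:swap}, each group $G$ receives a plan of value at most $\min\{\stay(G),\swap(G)\}$.

Form a bipartite multigraph with the jobs on one side and the slots of all plans on the other. Each piece is an edge from its job to its slot, weighted by its charge. The masses form a fractional matching that covers each job exactly once and each slot at most once. Its weight is the sum of the values of the plans. By integrality of the bipartite matching polytope, the matching found in Line~\ref{line:match} exists and has at most this weight.

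The matching gives a selection for each group, and each job belongs to exactly one of these selections. The placement rules thus produce an allocation $A$ with all loads at most $2$, or $2T$ before scaling, and with
\[
\sum_{i\in[m]}c_i(A_i)\le\sum_{G\in\mathcal G}\min\{\stay(G),\swap(G)\}.
\]
The sum of $\stay(G)$ over all groups is the optimal value of the linear program. The sum of $\swap(G)$ is at most $\mu(c)$ by Lemma~\ref{lem:pairing}. This proves both cost bounds.

There are $O(mn)$ pieces and at most $m+n$ slots. With basic primal and dual solutions, all masses and charges have polynomial bit length. Every step therefore takes polynomial time.
\end{proof}

\thmmain*
\begin{proof}
Clear denominators so that all costs are integers. Feasibility of $\lp(T)$ is monotone in $T$, and $\lp(\opt)$ is feasible. Binary search finds the least integer $T\ge0$ for which $\lp(T)$ is feasible. Since $\opt$ is an integer, $T\le\opt$.

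If $T=0$, assign every job to a machine on which it costs nothing. Otherwise apply Theorem~\ref{thm:rounding}. In both cases we obtain a mean-efficient allocation of makespan at most $2\cdot\opt$. These properties are invariant under scaling, and Lemma~\ref{lem:payments} supplies the payments.
\end{proof}

\begin{remark}
The factor $2$ in Theorem~\ref{thm:rounding} is the best possible constant, even without the cost bounds. In the standard integrality gap example, one job costs $1$ everywhere, and each machine has a private job that costs $1-1/m$ there and $2$ elsewhere. Then $\lp(1)$ is feasible, but every allocation has makespan at least $2-1/m$.
\end{remark}

\section{Conclusion}

With payments, proportionality can be added to the classical polynomial-time $2$-approximation without increasing its ratio. It can also be added to any given schedule at a loss of half the cost of its largest job.

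Two questions remain open. Does every polynomial-time $\rho$-approximation for the makespan yield a proportional one with ratio $\max\{\rho,3/2\}$? And if a fractional schedule has loads at most $T$ and uses only costs at most $t<T$, can one efficiently find a proportional outcome of makespan $T+t$? Combining the rounding of~\cite{LST} with Theorem~\ref{thm:additive} gives $T+3t/2$, and Theorem~\ref{thm:rounding} gives $T+t$ when $t=T$.

\begin{thebibliography}{9}

\bibitem{CFFKO}
E.~Cohen, M.~Feldman, A.~Fiat, H.~Kaplan and S.~Olonetsky.
Envy-free makespan approximation.
In \emph{Proceedings of the 11th ACM Conference on Electronic Commerce}, 2010. arXiv:0909.1072.

\bibitem{FGNP}
M.~Feldman, J.~Garg, V.~V.~Narayan and T.~Ponitka.
Proportionally fair makespan approximation.
In \emph{Proceedings of the 39th AAAI Conference on Artificial Intelligence}, 2025. arXiv:2412.08572.

\bibitem{HIMSZ}
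J.~Hartline, S.~Ieong, A.~Mu'alem, M.~Schapira and A.~Zohar.
Multi-dimensional envy-free scheduling mechanisms.
Technical Report 1144, The Hebrew University, 2008.

\bibitem{HS}
E.~Horowitz and S.~Sahni.
Exact and approximate algorithms for scheduling nonidentical processors.
\emph{Journal of the ACM}, 23(2):317--327, 1976.

\bibitem{LST}
J.~K.~Lenstra, D.~B.~Shmoys and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem{SV}
E.~V.~Shchepin and N.~Vakhania.
An optimal rounding gives a better approximation for scheduling unrelated machines.
\emph{Operations Research Letters}, 33(2):127--133, 2005.

\bibitem{ST}
D.~B.~Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem.
\emph{Mathematical Programming}, 62:461--474, 1993.

\bibitem{Barriers}
\emph{Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan}.
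Preprint, arXiv:2612.30711, 2026.

\end{thebibliography}

\end{document}
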